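# Random Fourier Features and the Risk of Kernel Ridge Regression: Lower Bounds for Every Sampling Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Avron, Kapralov, Musco, Musco, Velingker and Zandieh showed that about $s_\lambda$ Fourier features sampled from the ridge leverage function spectrally approximate a kernel matrix of statistical dimension $s_\lambda$. Classical features can require $n_\lambda=n/\lambda$, which may be exponentially larger. Their statistical guarantee compares the resulting estimator with an upper bound on the risk of kernel ridge regression. We ask how much of the improvement survives a comparison with the risk itself, at the same $\lambda$.

At most a quadratic improvement survives. For every shift-invariant kernel with a spectral density, equispaced data in a fixed interval, and every sampling distribution, matching the risk within a constant factor takes $\Omega(\max\{\sqrt{n_\lambda},\,n_\lambda/s_\lambda\})$ features. The leverage function itself needs $\tilde\Omega(n_\lambda)$. For the Gaussian kernel, classical features are therefore optimal up to logarithms. For Matérn kernels the optimal number is $\tilde\Theta(s_\lambda+n_\lambda/s_\lambda)$, and a simple log-uniform distribution attains it.

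## 1 Introduction

Given points $x_1,\dots,x_n$, responses $y$, a kernel $k$ with kernel matrix $K$, and a parameter $\lambda>0$, *kernel ridge regression* (KRR) returns
$$\bar f(x)=\sum_{j=1}^n k(x_j,x)\alpha_j,\qquad (K+\lambda I)\alpha=y .$$
Random Fourier features [RR07] make this cheaper. They replace $K$ by an unbiased estimate $\tilde K$ built from $s$ independent frequencies, which yields an estimator $\tilde f$.

Avron et al. [AKM+17] asked how many features make $\tilde f$ nearly as good as $\bar f$. They approached the question through the spectral approximation
$$(1-\Delta)(K+\lambda I)\preceq\tilde K+\lambda I\preceq(1+\Delta)(K+\lambda I).\tag{1}$$
Classical features achieve (1) with $\tilde O(n_\lambda)$ samples, where $n_\lambda=n/\lambda$. Importance sampling from the *ridge leverage function* achieves it with $\tilde O(s_\lambda)$ samples, where $s_\lambda=\operatorname{Tr}K(K+\lambda I)^{-1}$. For the Gaussian kernel on a fixed interval, $s_\lambda$ is polylogarithmic in $n_\lambda$.

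From (1), their Lemma 2 bounds the risk $\mathcal R(\tilde f)$ in terms of a surrogate $\widehat{\mathcal R}\ge\mathcal R(\bar f)$. The two can be far apart. For a smooth target the bias term of the surrogate has order $1/n_\lambda$, while the true bias term has order $1/n_\lambda^2$. The Nyström method needs no surrogate: $\tilde O(s_\lambda)$ landmarks give $\mathcal R(\tilde f)\le2\mathcal R(\bar f)$ for every target [MM17]. One would hope that a sharper analysis, or a better distribution, gives the same for Fourier features.

We show that neither does, even for equispaced points in an interval. Our results are as follows.

- For every kernel and every sampling distribution, matching the risk of KRR within a constant factor requires $s\cdot\min\{s,s_\lambda\}=\Omega(n_\lambda)$ (Theorem 4). The bound gets stronger as the statistical dimension gets smaller.
- Leverage function sampling requires $\Omega(n_\lambda/\log n_\lambda)$ features whenever $s_\lambda=o(n_\lambda/\log^2n_\lambda)$ (Theorem 5).
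- The loss can be polynomial. With the improved Gaussian distribution of [AKM+17] and polylogarithmically many features, the risk can be $\tilde\Omega(n^{-1/2})$ while KRR has risk $\tilde O(1/n)$ (Proposition 6).
- For Matérn kernels we give a new distribution that is optimal up to logarithms (Theorem 8).

The table lists the resulting numbers of features, ignoring logarithms.

| Kernel | Sufficient for (1) | Risk, leverage function | Risk, best distribution |
|---|---|---|---|
| Gaussian | $1$ | $\ge n_\lambda$ | $n_\lambda$ |
| Matérn, spectral decay $\beta\ge2$ | $n_\lambda^{1/\beta}$ | $\ge n_\lambda$ | $n_\lambda^{1-1/\beta}$ |
| Laplace ($\beta=2$) | $\sqrt{n_\lambda}$ | $\ge n_\lambda$ | $\sqrt{n_\lambda}$ |

## 2 Preliminaries

### 2.1 Setup and Notation

A *kernel* is a real function $k(x)=\int e^{-2\pi i\eta x}\,d\mu(\eta)$, where $\mu$ is a probability measure on $\mathbb R$ with density $p$. The data are the grid
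$$x_j=\frac{j-(n+1)/2}{n}\in[-\tfrac12,\tfrac12],\qquad j=1,\dots,n .$$
Any other fixed interval is handled by rescaling the kernel. We assume $\lambda\ge1$ throughout, so $n_\lambda\le n$. Constants $c,C>0$ may depend on the kernel and may change from line to line. Tildes in asymptotic notation hide powers of $\log n_\lambda$. The norm $\|\cdot\|$ is the Euclidean or operator norm.

It is convenient to divide by $n$. Put
$$\varepsilon=1/n_\lambda,\qquad z(\eta)_j=n^{-1/2}e^{-2\pi ix_j\eta},\qquad G=K/n=\int zz^*\,d\mu,$$
$$A=(G+\varepsilon I)^{-1},\qquad H=GA=I-\varepsilon A .$$
Then $\|z(\eta)\|=1$, $\|G\|\le1$ and $s_\lambda=\operatorname{Tr}H\ge n_\lambda/(n_\lambda+1)$. The ridge leverage function is $\tau_\lambda=p\ell$, where $\ell(\eta)=z(\eta)^*Az(\eta)$. It integrates to $s_\lambda$.

### 2.2 Modified Random Fourier Features

A *sampling density* is a probability density $q$ that is positive wherever $p$ is. It may depend on $k,n,\lambda$ and $s$. Following [AKM+17], draw $\eta_1,\dots,\eta_s$ independently from $q$ and set
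$$w=\frac{p}{sq},\qquad \tilde\mu=\sum_{l=1}^sw(\eta_l)\delta_{\eta_l},\qquad \tilde G=\tilde K/n=\int zz^*\,d\tilde\mu .$$
Thus $\mathbb E\tilde\mu=\mu$, and $\tilde G$ is a positive semidefinite (PSD) Toeplitz matrix. Classical features have $q=p$. We define $\tilde A,\tilde H$ from $\tilde G$ as above, and write $E=\tilde G-G$.

The responses are $y_j=f^\star(x_j)+\nu_j$, with independent centered noise of variance $\sigma_\nu^2$. The risk of an estimator $g$ is $\mathcal R(g)=\mathbb E_\nu\frac1n\sum_j|g(x_j)-f^\star(x_j)|^2$. With $f=n^{-1/2}(f^\star(x_j))_j$,
$$\mathcal R(\bar f)=\varepsilon^2\|Af\|^2+\frac{\sigma_\nu^2}{n}\|H\|_F^2,\qquad \mathcal R(\tilde f)=\varepsilon^2\|\tilde Af\|^2+\frac{\sigma_\nu^2}{n}\|\tilde H\|_F^2.\tag{2}$$

We use three published results.

**Fact A** ([AKM+17, Lemma 8]). Suppose $\|K\|\ge\lambda$, $q\ge\tau_\lambda/S$, $\Delta\le1/2$ and $s\ge\frac83\Delta^{-2}S\ln(16s_\lambda/\rho)$. Then (1) holds with probability at least $1-\rho$.

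**Fact B** ([Tro15]; [AKM+17, Lemma 7]). Let $\bar R$ be the average of $s$ independent copies of a random matrix $R$ with $\|R\|\le L$. Let $v=\max\{\|\mathbb ERR^*\|,\|\mathbb ER^*R\|\}$. For $t\ge\sqrt{v/s}+2L/(3s)$,
$$\Pr(\|\bar R-\mathbb ER\|\ge t)\le\frac{8\,\mathbb E\|R\|_F^2}{v}\exp\Big(\frac{-st^2/2}{v+2Lt/3}\Big).$$

**Fact C** ([Kle70]). Let $v_1,\dots,v_m$ be vectors of norm at least $a$ in a Hilbert space. At most $\binom m{\lfloor m/2\rfloor}$ choices of signs put $\sum\pm v_i$ in a given open ball of radius $a$.

### 2.3 Related Work

Comparison with the true fixed-design risk at the same $\lambda$ is the usual guarantee for the Nyström method [Bac13, AM15, MM17]. For Fourier features, leverage sampling is studied in [Bac17, AKM+17, LTOS19, EMM20]. The lower bound of [AKM+17] concerns (1), classical sampling and a growing domain. Rank-based lower bounds [CMS15] apply equally to Nyström approximations, so they cannot separate the two methods.

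The closest results concern targets in the range of the kernel operator, in random design. In our notation, Rudi and Rosasco [RR17] show that $\tilde O(n_\lambda s_\lambda)$ features suffice for such targets, with or without leverage sampling. They note that this is worse than the bound for Nyström. See [Wan26] for recent upper bounds.

Defilippis, Loureiro and Misiakiewicz [DLM24] obtain sharp rates for a feature law whose eigenfunctions concentrate like a sub-Gaussian vector. For power-law spectra their formula also gives $n_\lambda s_\lambda$. We make no concentration assumption, and we optimize over the sampling law. The answer is different: for the Laplace kernel it is $n_\lambda^{1/2}$ rather than $n_\lambda^{3/2}$.

Two classical ideas enter our proofs. One is the displacement rank of inverse Toeplitz matrices [KKM79], which is the Christoffel–Darboux formula on the circle. The other is the variational form of Nirenberg's difference quotient method [Sav98].

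## 3 Risk Preservation

**Definition 1.** A pair $(q,s)$ *preserves risk* if, for each target and each noise level, $\mathcal R(\tilde f)\le2\mathcal R(\bar f)$ with probability at least $1/2$. Let $s^\star$ be the least $s$ for which some $q$ preserves risk.

Condition (1) says that $\|A^{1/2}EA^{1/2}\|\le\Delta$. To control the risk we move all of $A$ to one side.

**Lemma 2.** *If $\|AE\|\le\Delta<1$ and $\|AE\|_F\le\Delta\|H\|_F$, then for all targets and noise levels*
$$\mathcal R(\tilde f)\le\Big(\frac{1+\Delta}{1-\Delta}\Big)^2\mathcal R(\bar f).\tag{3}$$

*Proof.* We have $\tilde A=(I+AE)^{-1}A$ and $\tilde H=(I+AE)^{-1}(H+AE)$. Insert these in (2). ∎

The next statement is a fixed-design version of the bound in [RR17].

**Proposition 3.** *If $\|K\|\ge\lambda$, then $s\ge40\Delta^{-2}n_\lambda s_\lambda$ classical features give (3) with probability at least $0.9$.*

*Proof.* We have $\mathbb E\|AE\|_F^2\le s^{-1}\operatorname{Tr}(AGA)\le n_\lambda s_\lambda/s$ and $\|H\|_F\ge1/2$. Apply Markov's inequality and Lemma 2. ∎

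## 4 Lower Bounds for Modified Random Fourier Features

The hard targets are kernel averages of affine functions:
$$f^\star_\phi(x)=\frac1n\sum_{j=1}^n(\cos\phi+x_j\sin\phi)\,k(x-x_j).$$
For these targets $f=Gv$ with $\|v\|\le1$. So (2) gives $\mathcal R(\bar f)\le\varepsilon^2+\sigma_\nu^2s_\lambda/n$, and hence
$$\mathcal R(\bar f)\le2/n_\lambda^2\qquad\text{whenever}\qquad\lambda\ge\sigma_\nu\sqrt{ns_\lambda}.\tag{4}$$
This range includes the value of $\lambda$ that balances the two terms.

**Theorem 4.** *For every kernel, $M\ge1$ and $\rho\in(0,1)$, there is $c>0$ with the following property. Suppose that*
$$s\cdot\min\{s,s_\lambda\}\le c\,n_\lambda,$$
*and let $q$ be any sampling density. Then there is an angle $\phi$ such that, for the target $f^\star_\phi$ and any noise level as in (4), $\mathcal R(\tilde f)>M\,\mathcal R(\bar f)$ with probability at least $1-\rho$.*

The target is fixed before the features are drawn. For the leverage function the bound is stronger.

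**Theorem 5.** *If $q=\tau_\lambda/s_\lambda$, the conclusion of Theorem 4 also holds, for a suitable $c>0$, under the hypotheses*
$$n_\lambda\ge2,\qquad s\le c\,n_\lambda/\log n_\lambda,\qquad s_\lambda\le c\,n_\lambda/\log^2n_\lambda .$$

For the distributions covered by Fact A we can also quantify the loss.

**Proposition 6.** *Suppose that $q\ge\tau_\lambda/S$ with $S\ge2$, and that $CS^2s_\lambda\log^2S\le s\le c\,n_\lambda/s_\lambda$. For the target $f_0^\star$, with probability at least $1/20$,*
$$\mathcal R(\tilde f)\ge\frac{c}{s\,s_\lambda\,n_\lambda}.$$

Consider the Gaussian kernel. Both the leverage function and the distribution of [AKM+17, Theorem 12] have polylogarithmic $S$. Take $\sigma_\nu=1$, $\lambda=\tilde\Theta(\sqrt n)$ as in (4), and $s$ a large enough power of $\log n$. Then (1) holds with high probability and KRR has risk $\tilde O(1/n)$. Yet with constant probability $\tilde f$ has risk $\tilde\Omega(n^{-1/2})$.

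**Remark 1.** The bounds persist if $\tilde f$ uses any ridge parameter $\lambda'\ge\lambda/C$, because this lowers its bias term by a factor of at most $C^2$. They do not cover $\lambda'\ll\lambda$, nor dependent or deterministic frequencies. Estimators of those kinds appear in [SA21, ZL26].

**Proof outline (full proofs are in Appendices A and B).** To first order, $\tilde Af-Af$ is a centered sum of the vectors $-w(\eta_l)\,Az(\eta_l)\,z(\eta_l)^*Af$. On a circle, each wave $z(\eta)$ would be an eigenvector, and $\|Az(\eta)\|$ would stay bounded at low frequencies. On an interval this fails for every kernel: §6.1 shows that $\|Az(\eta)\|^2\gtrsim n_\lambda/s_\lambda$ for most $\eta$. Unbiasedness forces $w\gtrsim1/s$ on most of the mass of $\mu$. The sum therefore has variance $\gtrsim n_\lambda/(s\,s_\lambda)$.

For arbitrary $q$, the matrices $\tilde A$ and $A$ need not be close, so the expansion is unavailable. But the estimate of §6.1 holds for all PSD Toeplitz matrices. We apply it to the sampled matrices themselves and finish with a Littlewood–Offord argument.

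## 5 Improved Sampling for Matérn Kernels

A Matérn kernel has $p(\eta)\propto(1+(\eta/\eta_0)^2)^{-\beta/2}$ with $\beta>1$. Write
$$\langle\eta\rangle=1+|\eta|,\qquad r=n_\lambda^{1/\beta},\qquad b=n_\lambda/r=r^{\beta-1}.$$
Corollary 13 below shows that $s_\lambda=\Theta(r)$. The leverage function spreads its samples over $|\eta|\lesssim r$, which leaves too few near the origin. The following distribution gives each octave about the same share.

**Definition 7 (Log-uniform Fourier features).** Let
$$q(\eta)=\frac1Z\min\{\langle\eta\rangle^{-1},\,b\langle\eta\rangle^{-\beta}\},\qquad Z=2\log r+\frac2{\beta-1}.$$

Its distribution function has a closed-form inverse, so a sample takes $O(1)$ time.

**Theorem 8.** *Consider a Matérn kernel, and let $n_\lambda\ge C$ and $\Delta\le1/2$. If $s\ge C\Delta^{-2}(r+b)\log^3n_\lambda$ features are sampled as in Definition 7, then with probability at least $0.9$, (3) holds for all targets and noise levels simultaneously.*

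*Proof.* We use estimates (8)–(10) of §6.2. Let $R=(p/q)Azz^*$, evaluated at $\eta\sim q$, so that $AE=\bar R-\mathbb ER$. Put $m=r+b$ and $u=\min\{\langle\eta\rangle,r\}$. By (8) and $\|A\|^2\le n_\lambda^2=br^{\beta+1}$,
$$p/q\le CZu^{1-\beta},\qquad\|Az\|^2\le Cbu^{\beta+1},\qquad bu^{2-\beta}\le m .$$
Hence $\|R\|\le CZ\sqrt{u\cdot bu^{2-\beta}}\le CZm$.

Since $\int_0^nzz^*d\eta=I$ and $zz^*$ has period $n$, every $h\ge0$ satisfies
$$\Big\|\int h\,zz^*d\eta\Big\|\le\sup_\eta\sum_{j\in\mathbb Z}h(\eta+jn).\tag{5}$$
In particular, $\|\int_{\langle\eta\rangle>r}zz^*d\mu\|\le C/n_\lambda$, because $r\le n$. So frequencies with $\langle\eta\rangle>r$ contribute at most $C(Z/b)\,n_\lambda^2/n_\lambda=CZr$ to each of $\|\mathbb ERR^*\|$ and $\|\mathbb ER^*R\|$.

For $\langle\eta\rangle\le r$ we have $(p^2/q)\|Az\|^2\le CZm$. By (5), these frequencies contribute at most $CZm$ to $\|\mathbb ER^*R\|$. By (9), their contribution to $\|\mathbb ERR^*\|$ is at most
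$$C\sum_{X=1,2,4,\dots\le 2r}ZX^{1-\beta}\cdot bX\le CZ^2m .$$
The same pointwise bounds give $\mathbb E\|R\|_F^2\le CZmr$. Also $v\ge\|\mathbb ER\|^2=\|H\|^2\ge1/4$.

Fact B now gives $\|AE\|\le\Delta$ with probability at least $0.95$. By (10), $\mathbb E\|AE\|_F^2\le CZm\|H\|_F^2/s$. So $\|AE\|_F\le\Delta\|H\|_F$ with probability at least $0.95$. Apply Lemma 2. ∎

**Corollary 9.** *Let $n_\lambda\ge C$.*

1. *Every kernel has $s^\star\ge c\max\{\sqrt{n_\lambda},\,n_\lambda/s_\lambda\}$.*
2. *The Gaussian kernel has $s^\star=\tilde\Theta(n_\lambda)$, attained by classical features.*
3. *Every Matérn kernel has $c\,(s_\lambda+n_\lambda/s_\lambda)\le s^\star\le C(s_\lambda+n_\lambda/s_\lambda)\log^3n_\lambda$.*

*Proof.* Part 1 is Theorem 4. Part 2 follows from Part 1, Proposition 3 and the bound $s_\lambda=O(\log^2n_\lambda)$ of [AKM+17, Corollary 18].

For Part 3 it remains to show $s^\star\ge cr$. By (10), at least $cr$ eigenvalues of $H$ exceed a positive constant. Apply this with $\lambda$ multiplied by a large constant. It follows that $G$ has $m\ge cr$ real orthonormal eigenvectors with eigenvalues at least $10\varepsilon$. As noiseless targets, these have $\mathcal R(\bar f)\le1/100$.

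Their squared projections onto the span of the features sum to at most $s$. If $s\le m/5$, one of them has expected squared projection at most $1/5$. For that target, $\mathcal R(\tilde f)\ge1/2$ with probability at least $3/5$. ∎

## 6 Bounding the Response to a Pure Wave

The leverage function measures $z^*Az$. The results above rest on bounds for $\|Az\|^2=z^*A^2z$.

### 6.1 Lower Bound for All Toeplitz Matrices

**Lemma 10.** *Let $G'$ be any $n\times n$ PSD Toeplitz matrix and $A'=(G'+\varepsilon I)^{-1}$. Suppose $\operatorname{Tr}(G'A')\le D$, where $1\le D\le n/5$. Let $T\ge1$, and let $B\subseteq[-T,T]$ be measurable with diameter at most $1/2$. Then*
$$\int_B\|A'z(\eta)\|^2\,d\eta\ \ge\ \frac{|B|^2}{3200\,T^2(\|G'\|+\varepsilon)}\cdot\frac1{\varepsilon D}.$$

*Proof.* Define
$$Q(\xi,\eta)=z(\xi)^*A'z(\eta),\qquad P(\xi,\eta)=n\big(1-e^{2\pi i(\xi-\eta)/n}\big)Q(\xi,\eta).$$

*The kernel $P$ has rank at most two.* The leading and trailing principal blocks of $G'+\varepsilon I$ of size $n-1$ coincide. Let $A_0$ be their common inverse. By the block inverse formula, $A'$ differs by a rank-one matrix from each of $A_0\oplus0$ and $0\oplus A_0$. Moreover,
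$$z(\xi)^*(0\oplus A_0)z(\eta)=e^{2\pi i(\xi-\eta)/n}\,z(\xi)^*(A_0\oplus0)z(\eta).$$
So the terms involving $A_0$ cancel in $P$, leaving two products of a function of $\xi$ and a function of $\eta$.

Also, $P$ is Hermitian and vanishes on the diagonal. Fix $\xi,\xi'$ and put $m=P(\xi,\xi')$, $u=P(\xi,\cdot)$ and $v=P(\xi',\cdot)$. The minor with rows $\eta,\xi,\xi'$ and columns $\eta',\xi,\xi'$ vanishes. That is,
$$|m|^2P(\eta,\eta')=m\,\overline{u(\eta)}\,v(\eta')+\bar m\,\overline{v(\eta)}\,u(\eta').\tag{6}$$

*From $P$ back to $Q$.* For every integer $L\ge1$,
$$\big(1-e^{2\pi iL(\eta-\eta')/n}\big)Q(\eta,\eta')=\frac1n\sum_{t=0}^{L-1}e^{2\pi it(\eta-\eta')/n}P(\eta,\eta').$$
Integrate over $B\times B$ and let $L\to\infty$. The Riemann–Lebesgue lemma and (6) give
$$|m|^2\iint_{B\times B}Q=\frac1n\sum_{t\ge0}2\operatorname{Re}(m\overline{U_t}V_t).$$
Here $U_t=\int_Bu(\eta)e^{-2\pi it\eta/n}d\eta$, and $V_t$ is defined likewise from $v$. By Bessel's inequality on an interval of length $n$,
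$$|m|\iint_{B\times B}Q\le\int_B\big(|u|^2+|v|^2\big).\tag{7}$$
Since $B$ has diameter at most $1/2$ and $|x_j|\le1/2$, each entry of $g=\int_Bz\,d\eta$ has modulus at least $n^{-1/2}|B|\cos(\pi/4)$. Hence
$$\iint_{B\times B}Q=g^*A'g\ge\frac{|B|^2}{2(\|G'\|+\varepsilon)}.$$

*Choosing $\xi$ and $\xi'$.* Let $J=\lceil4D\rceil\le5D\le n$. Take $(\xi,\xi')=(j,j+\frac12)$ for $0\le j<J$, and write $m_j,u_j,v_j$ accordingly. The families $\{z(j)\}$ and $\{z(j+\frac12)\}$ are each orthonormal. Summing a geometric series gives
$$n|1-e^{-\pi i/n}|\cdot|z(j)^*z(j+\tfrac12)|=2 .$$
Now $\varepsilon A'=I-G'A'$, where $G'A'$ is PSD with trace at most $D$. Therefore
$$\varepsilon\sum_j|m_j|\ge2J-\pi\sum_j|z(j)^*G'A'z(j+\tfrac12)|\ge2J-\pi D\ge J .$$
On the other hand, $|P(\xi,\eta)|\le2\pi|\xi-\eta|\,|Q(\xi,\eta)|$. So for $\eta\in B$,
$$\sum_j\big(|u_j(\eta)|^2+|v_j(\eta)|^2\big)\le8\pi^2(J+T)^2\|A'z(\eta)\|^2 .$$
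Sum (7) over $j$, and use $J+T\le2JT$, $J\le5D$ and $320\pi^2<3200$. ∎

**Corollary 11.** *For every kernel, $C_0\ge2$ and $\rho>0$, there is $\kappa>0$ with the following property. Suppose $\varepsilon\le1$ and $1/2\le D\le n/(5C_0)$. If $G'$ is PSD Toeplitz with $\|G'\|\le C_0$ and $\operatorname{Tr}(G'A')\le C_0D$, then*
$$\mu\big\{\eta:\|A'z(\eta)\|\le\kappa\sqrt{n_\lambda/D}\big\}\le\rho .$$

*Proof.* Choose $T\ge1$ with $\mu\{|\eta|>T\}\le\rho/2$. By Lemma 10, the set in question meets each subinterval of $[-T,T]$ of length $1/2$ in Lebesgue measure $O(\kappa^2)$. Now use the absolute continuity of $\mu$. ∎

### 6.2 Upper Bound for Matérn Kernels

Let $\|g\|_{\mathcal H}^2=\int|\hat g|^2/p$. For a Matérn kernel this is a Sobolev norm of order $\beta/2$. Write $\mathbf g=n^{-1/2}(g(x_j))_j$. Fix a smooth compactly supported function $\chi$ equal to $1$ on $\mathcal I=[-\frac12,\frac12]$.

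**Lemma 12.** *For a Matérn kernel and $n_\lambda\ge2$, we have $\|A\mathbf g\|^2\le Cb\,\Lambda$, where $\Lambda=\|g\|_{\mathcal H}(\|g\|_{\mathcal H}+\|g'\|_{\mathcal H})$.*

*Proof.* We first treat the continuous problem. Extend functions in $L_2(\mathcal I)$ by zero, and put $\|a\|_*^2=\int|\hat a|^2(p+\varepsilon)$. Let $\alpha\in L_2(\mathcal I)$ solve $k*\alpha+\varepsilon\alpha=g$ on $\mathcal I$. Then $\|\alpha\|_*\le\|g\|_{\mathcal H}$. The functional $\mathcal J(a)=\|a\|_*^2-2\operatorname{Re}\langle a,g\rangle$ satisfies
$$\mathcal J(a)-\mathcal J(\alpha)=\|a-\alpha\|_*^2\qquad\text{for all }a\in L_2(\mathcal I).$$

For $0<\delta\le1/2$ and $|t|\le\delta/2$, the map $\psi(x)=(1-\delta)x+t$ sends $\mathcal I$ into itself. Let $\alpha_t\,dx$ be the push-forward of $\alpha\,dx$ under $\psi$, so that
$$\hat\alpha_t(\xi)=e^{-2\pi it\xi}\hat\alpha((1-\delta)\xi).$$
Since $p$ decreases in $|\xi|$, we have $\|\alpha_t\|_*^2\le\|\alpha\|_*^2/(1-\delta)$.

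Next, $\langle\alpha_t,g\rangle=\langle\alpha,g\circ\psi\rangle$, and on $\mathcal I$
$$g(\psi(x))-g(x)=\chi(x)(t-\delta x)\int_0^1g'\big((1-u\delta)x+ut\big)\,du .$$
These affine substitutions are uniformly bounded on the Sobolev space, as is multiplication by $\chi$ or $x\chi$. So the right side has $\mathcal H$-norm at most $C\delta\|g'\|_{\mathcal H}$. It follows that $\mathcal J(\alpha_t)-\mathcal J(\alpha)\le C\delta\Lambda$. By the triangle inequality, $\|\alpha_t-\alpha_0\|_*^2\le C\delta\Lambda$.

When $|\xi|\ge1/\delta$, the average of $|e^{-2\pi it\xi}-1|^2$ over $|t|\le\delta/2$ is at least $1$. Take $\delta=1/X$, change variables, and use $p(2\xi)\ge c\,p(\xi)$. This gives
$$\int_{|\xi|\ge X}|\hat\alpha|^2(p+\varepsilon)\le C\Lambda/X\qquad(X\ge2).$$
Summing over dyadic $X$ and using $\beta>1$,
$$\|\alpha\|_{L_2}^2\le C\Lambda\Big(1+\sum_X\frac{\min\{X^\beta,n_\lambda\}}X\Big)\le Cb\Lambda .$$

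To pass to the grid, identify $\mathbb C^n$ isometrically with step functions on the $n$ cells of $\mathcal I$. Let $[x]$ be the midpoint of the cell containing $x$. Then $\mathbf g$ becomes $g([x])$, and $G$ becomes the PSD integral operator with kernel $k([x]-[y])$.

Let $\mathcal K$ be the operator with kernel $k(x-y)$. Since $k$ has total variation $2$, Schur's test gives $\|G-\mathcal K\|\le4/n$. Also $\|\mathbf g-g\|_{L_2(\mathcal I)}\le\|g'\|_{L_2}/n$. From
$$A\mathbf g=\alpha+(G+\varepsilon I)^{-1}\big(\mathbf g-g+(\mathcal K-G)\alpha\big)$$
and $n_\lambda\le n$, we get $\|A\mathbf g\|\le5\|\alpha\|_{L_2}+\|g'\|_{L_2}$. Finally, $\|g'\|_{L_2}^2\le C\Lambda$ by Cauchy–Schwarz, because $|\xi|p(\xi)$ is bounded. ∎

**Corollary 13.** *For a Matérn kernel, $n_\lambda\ge C$ and $X\ge1$,*
$$\ell(\eta)\le C\langle\eta\rangle^\beta,\qquad\|Az(\eta)\|^2\le Cb\langle\eta\rangle^{\beta+1},\tag{8}$$
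$$\Big\|\int_{|\eta|\le X}Azz^*A\,d\mu\Big\|\le CbX,\tag{9}$$
$$cr\le\|H\|_F^2\le s_\lambda\le Cr.\tag{10}$$

*Proof.* The function $g(x)=\chi(x)e^{-2\pi i\eta x}$ has $\mathbf g=z(\eta)$, $\|g\|_{\mathcal H}^2\le C\langle\eta\rangle^\beta$ and $\|g'\|_{\mathcal H}^2\le C\langle\eta\rangle^{\beta+2}$. Cauchy–Schwarz gives $\mathbf g\mathbf g^*\preceq\|g\|_{\mathcal H}^2G$, so $\ell(\eta)\le\|g\|_{\mathcal H}^2$. With Lemma 12 this proves (8).

For (9), apply Lemma 12 to $g(x)=\int_{|\eta|\le X}y(\eta)e^{-2\pi i\eta x}d\mu$, for arbitrary $y$ with $\|y\|_{L_2(\mu)}\le1$. Here $\|g\|_{\mathcal H}\le1$ and $\|g'\|_{\mathcal H}\le2\pi X$.

For (10), we have $s_\lambda\le\int\min\{C\langle\eta\rangle^\beta,n_\lambda\}\,d\mu\le Cr$. The orthonormal vectors $z(j)$ with $0\le j\le cr$ satisfy $z(j)^*Hz(j)=1-\varepsilon\ell(j)\ge1/2$, which gives the lower bound. ∎

## 7 Conclusions

The surrogate in the risk bound of [AKM+17] cannot be replaced by the risk of KRR, whatever distribution the frequencies are drawn from. When $\lambda$ is held fixed, importance sampling saves at most a factor of order $\min\{s_\lambda,\sqrt{n_\lambda}\}$ relative to $n_\lambda$. The Laplace kernel attains the largest possible saving, up to logarithms, and the leverage function does not find it.

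Two questions remain. The constants in Theorems 4 and 5 come from compactness, and it would be useful to make them explicit. Our tight bounds are one-dimensional, and we do not know the optimal number of features for a full grid in higher dimensions.

## References

[AKM+17] H. Avron, M. Kapralov, C. Musco, C. Musco, A. Velingker, A. Zandieh. Random Fourier features for kernel ridge regression: approximation bounds and statistical guarantees. ICML 2017. Numbering follows arXiv:1804.09893.

[AM15] A. El Alaoui, M. Mahoney. Fast randomized kernel ridge regression with statistical guarantees. NIPS 2015.

[Bac13] F. Bach. Sharp analysis of low-rank kernel matrix approximations. COLT 2013.

[Bac17] F. Bach. On the equivalence between kernel quadrature rules and random feature expansions. JMLR 18, 2017.

[CMS15] N. Cesa-Bianchi, Y. Mansour, O. Shamir. On the complexity of learning with kernels. COLT 2015.

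[DLM24] L. Defilippis, B. Loureiro, T. Misiakiewicz. Dimension-free deterministic equivalents and scaling laws for random feature regression. arXiv:2405.15699.

[EMM20] T. Erdélyi, C. Musco, C. Musco. Fourier sparse leverage scores and approximate kernel learning. NeurIPS 2020.

[KKM79] T. Kailath, S.-Y. Kung, M. Morf. Displacement ranks of matrices and linear equations. J. Math. Anal. Appl. 68, 1979.

[Kle70] D. Kleitman. On a lemma of Littlewood and Offord on the distributions of linear combinations of vectors. Adv. Math. 5, 1970.

[LTOS19] Z. Li, J.-F. Ton, D. Oglic, D. Sejdinovic. Towards a unified analysis of random Fourier features. ICML 2019.

[MM17] C. Musco, C. Musco. Recursive sampling for the Nyström method. NIPS 2017.

[RR07] A. Rahimi, B. Recht. Random features for large-scale kernel machines. NIPS 2007.

[RR17] A. Rudi, L. Rosasco. Generalization properties of learning with random features. NIPS 2017.

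[SA21] P. Fink Shustin, H. Avron. Gauss–Legendre features for Gaussian process regression. arXiv:2101.01137.

[Sav98] G. Savaré. Regularity results for elliptic equations in Lipschitz domains. J. Funct. Anal. 152, 1998.

[Tro15] J. Tropp. An introduction to matrix concentration inequalities. Found. Trends Mach. Learn. 8, 2015.

[Wan26] C. Wang. On the optimality of random features under general conditions: misspecified cases and robust learning. arXiv:2610.18333.

[ZL26] H. Zhu, C. Li. Scalable Bayesian quadrature via operator-adapted features. arXiv:2610.38212.

## Appendix A: Proof of Theorems 4 and 5

### A.1 Two Facts about Fourier Transforms

For $\alpha\in\mathbb C^n$, the function $\eta\mapsto z(\eta)^*\alpha$ extends to an entire function of $\zeta$ bounded by $\|\alpha\|e^{\pi|\operatorname{Im}\zeta|}$.

**Claim 14.** *For all $M,T,\kappa,\rho>0$ there is $\kappa'>0$ with the following property. If $g$ is entire, $|g(\zeta)|\le Me^{\pi|\operatorname{Im}\zeta|}$ and $\max_{|\zeta|\le T}|g|\ge\kappa$, then $\mu\{|g|\le\kappa'\}\le\rho$.*

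*Proof.* Otherwise take counterexamples with $\kappa'\to0$. By Montel's theorem, a subsequence converges locally uniformly to a nonzero entire function. That function vanishes on a set of $\mu$-measure at least $\rho$, which is impossible. ∎

Second, Taylor's theorem gives, for each fixed $T$, a vector-valued polynomial $z_\circ$ with
$$\deg z_\circ=O(\log n_\lambda),\qquad\|z(\eta)-z_\circ(\eta)\|\le\varepsilon\quad\text{for }|\eta|\le T.\tag{11}$$

### A.2 The Main Estimate

Fix the kernel and consider a sequence of instances $(n,\lambda,s,q)$ with $n_\lambda\to\infty$. All limits are along this sequence. Put
$$D=\min\{s,s_\lambda\},\qquad\Gamma=\sqrt{n_\lambda/D}.$$

**Lemma 15.** *Suppose that $\Gamma/\log n_\lambda\to\infty$ and that $\Gamma^2w\to\infty$ in $\mu$-measure. Let $F$ be deterministic $n\times2$ matrices with $F^*F\succeq c_0I$, for a fixed $c_0>0$. Then $W=\tilde AF$ satisfies $\|W\|\to\infty$ in probability.*

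*Proof.* Suppose instead that $\Pr(\|W\|\le M)\ge2\rho>0$ along a subsequence. We pass to further subsequences freely. Eventually $D\ge1/2$, and $D=o(n)$, so Corollary 11 is available.

**Step 0: good samples.** The function $G\mapsto\operatorname{Tr}G(G+\varepsilon I)^{-1}$ is monotone and concave, and it is at most the rank. Hence $\mathbb E\operatorname{Tr}\tilde H\le D$. By Markov's inequality there are constants $C_0\ge2$ and $T$ such that, with $c_1=c_0/(C_0+1)$, the bounds
$$\tilde\mu(\mathbb R)\le C_0,\qquad\operatorname{Tr}\tilde H\le C_0D,\qquad\tilde\mu\{|\eta|>T\}\le\frac{c_1}{4M^2}$$
hold with probability at least $1-\rho$. Call a sample *good* if they hold and $\|W\|\le M$. Then $\Pr(\text{good})\ge\rho$.

For a good sample and a unit vector $a\in\mathbb C^2$,
$$\int|z^*Wa|^2d\tilde\mu=a^*F^*\tilde AFa-\varepsilon\|Wa\|^2\ge c_1/2 .$$
At most $c_1/4$ of this comes from $|\eta|>T$. Therefore
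$$\max_{|\eta|\le T}|z(\eta)^*Wa|\ge\sqrt{c_1/(4C_0)}.\tag{12}$$

**Step 1: features with large weights carry no signal.** Let $\theta=(\Gamma\log n_\lambda)^{-1/2}$, so that $\theta\Gamma\to\infty$ and $\theta\log n_\lambda\to0$. Let $L=\{\eta:w(\eta)<\theta\}$. We claim that
$$\mathbb E\Big[\mathbf 1_{\rm good}\int_{L^c}\|z^*W\|^2d\tilde\mu\Big]\to0.\tag{13}$$

Fix $\kappa>0$ and $\eta_2,\dots,\eta_s$. Write $W_\eta,\tilde A_\eta$ for the matrices obtained when $\eta_1=\eta$. Let $\Omega$ be the set of $\eta\in L^c$ for which the sample is good and $\|z(\eta)^*W_\eta\|\ge\kappa$. By symmetry and $swq=p$, the expectation in (13) is at most $\kappa^2+M^2\mathbb E\mu(\Omega)$. So it suffices to show that eventually $\mu(\Omega)\le\kappa$, uniformly in $\eta_2,\dots,\eta_s$.

For $\eta\in\Omega$, let $a_\eta$ be a unit vector with $z(\eta)^*W_\eta a_\eta=0$. There is a constant $\kappa'>0$ with two properties.

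- For each $\eta\in\Omega$, we have $|z(\eta')^*W_\eta a_\eta|>\kappa'$ outside a set of $\eta'$ of $\mu$-measure at most $\kappa/3$. This follows from (12) and Claim 14.
- For each $\eta'\in\Omega$, we have $\|\tilde A_{\eta'}z(\eta)\|>\kappa'\Gamma$ outside a set of $\eta$ of $\mu$-measure at most $\kappa/3$. This is Corollary 11.

If $\mu(\Omega)>\kappa$, Fubini's theorem gives $\eta,\eta'\in\Omega$ satisfying both inequalities. Use primes for values at $\eta'$. The resolvent identity reads
$$W_\eta-W_{\eta'}=w'\tilde A_{\eta'}z'\,z'^*W_\eta-w\tilde A_{\eta'}z\,z^*W_\eta .$$
The left side has norm at most $2M$. Applying the identity to $a_\eta$ gives $w'\|\tilde A_{\eta'}z'\|\le2M/\kappa'$. Substituting this back gives
$$\theta\cdot\kappa'\Gamma\cdot\kappa\le2M+2M^2/\kappa',$$
which eventually fails. This proves (13).

**Step 2: all good samples have nearly the same transform.** Let $G_L=\int_Lzz^*d\mu$, and define $\tilde G_L$ and $\tilde G_{L^c}$ likewise from $\tilde\mu$. By independence, $\mathbb E\|\tilde G_L-G_L\|_F^2\le\theta$. On good samples, Cauchy–Schwarz gives
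$$\|\tilde G_{L^c}W\|^2\le C_0\int_{L^c}\|z^*W\|^2d\tilde\mu .$$
Recall that $F=\tilde GW+\varepsilon W$. After removing an event of probability $o(1)$ from the good samples, we may therefore assume that each satisfies $\|G_LW-F\|\le\delta$, for a deterministic $\delta\to0$.

For each instance fix one good sample, with matrix $W_0$. Then $\mu(L)\ge\|G_L\|\ge(\sqrt{c_0}-\delta)/M$. Every good sample satisfies
$$\int_L\|z^*(W-W_0)\|^2d\mu=\operatorname{Tr}(W-W_0)^*G_L(W-W_0)\le8M\delta .$$
By Claim 14, $z^*(W-W_0)\to0$ on compact subsets of $\mathbb C$, uniformly over good samples. By Montel's theorem we may assume that $z^*W_0$ converges to an entire row vector $\Phi=(\Phi_1,\Phi_2)$. Thus
$$z^*W\to\Phi\quad\text{locally uniformly on }\mathbb C,\text{ uniformly over good samples}.\tag{14}$$
By (12), $\Phi_1$ and $\Phi_2$ are linearly independent.

We may also assume that $\mu|_L$ converges weakly to a nonzero measure $\mu_\infty\le\mu$. Its support is uncountable, and a nonzero entire function has countably many zeros. So the support contains two points at which the values of $\Phi$ are linearly independent.

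Choose disjoint bounded open intervals $I_+,I_-$ around these points. Take them so small that the matrix with rows $\Phi(\eta),\Phi(\eta')$ has least singular value at least $\kappa_1>0$ for all $(\eta,\eta')\in I_+\times I_-$.

Since $\Gamma^2w\to\infty$ in $\mu$-measure, there are a sequence $\omega\to\infty$ and a constant $c_2>0$ such that
$$B_\pm=I_\pm\cap\{\omega/\Gamma^2\le w<\theta\}\qquad\text{satisfy}\qquad\mu(B_\pm)\ge c_2 .$$
Write $q(B)=\int_Bq$. By symmetry we may assume $q(B_+)\le q(B_-)$.

**Step 3: introducing random signs.** Declare each index $l$ *paired*, independently with probability $2q(B_+)$. For a paired index, draw $\eta_l^\pm$ from $q$ conditioned on $B_\pm$, and let a uniform sign $\sigma_l$ choose which of the two is $\eta_l$. For an unpaired index, draw $\eta_l$ with density proportional to
$$q-q\mathbf 1_{B_+}-\frac{q(B_+)}{q(B_-)}\,q\mathbf 1_{B_-}\ \ge0 .$$
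The $\eta_l$ are then independent with density $q$.

Let $\hat G$ be the sum of $wzz^*$ over the unpaired frequencies and both members of every pair. It has rank at most $2s$, and $\mathbb E\hat G\preceq2G$.

Let $\mu_+=\sum_{l\text{ paired}}w(\eta_l^+)\delta_{\eta_l^+}$, so that $\mathbb E\mu_+=2\mu|_{B_+}$. Divide $I_+$ into $J=\lceil(\log n_\lambda/\theta)^{1/2}\rceil$ intervals, called cells, of equal $\mu$-measure. The $\mu_+$-mass of each cell has variance at most $2\theta/J$. So the total discrepancy $\sum_{\text{cells}}|\mu_+-\mathbb E\mu_+|$ has expectation at most $\sqrt{2J\theta}\to0$.

By Markov's inequality we can fix all the randomness except the signs so that, for a constant $C_1\ge2$:

- $\|\hat G\|\le C_1$ and $\operatorname{Tr}\hat G(\hat G+\varepsilon I)^{-1}\le C_1D$;
- the total discrepancy is $o(1)$;
- at least a fraction $\rho/2$ of the sign vectors give good samples.

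**Step 4: good signs nearly solve a linear equation.** Consider any sequence of subcubes obtained by fixing a bounded number of signs. Sums over $l$ below run over the free signs. Let $\bar G$ be the average of $\tilde G$ over the subcube, and let $\bar A=(\bar G+\varepsilon I)^{-1}$. The matrix $\bar G$ is PSD Toeplitz and $\bar G\preceq\hat G$. Put
$$y_l^\pm=w(\eta_l^\pm)\bar Az(\eta_l^\pm),\qquad \Sigma^2=\sum_l\big(\|y_l^+\|^2+\|y_l^-\|^2\big).$$

We first show that $\Sigma\to\infty$. Choose $T'$ with $I_\pm\subseteq[-T',T']$, and take $z_\circ$ from (11) for this $T'$. On $I_+$ the norms $\|\bar Az\|$ and $\|\bar Az_\circ\|$ differ by at most $1$. By Corollary 11, for a small constant $\kappa$, the set
$$U=\{\eta\in I_+:\|\bar Az_\circ(\eta)\|\le\kappa\Gamma\}$$
has $\mu(U)\le c_2/4$. Since $\|\bar Az_\circ\|^2$ is a real polynomial, $U$ is a union of $O(\log n_\lambda)$ intervals. Covering it by cells gives
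$$\mu_+(U)\le2\mu(U)+O(\log n_\lambda/J)+o(1)\le c_2/2+o(1).$$
Also $\mu_+(I_+)\ge2c_2-o(1)$, and the fixed indices have total weight $O(\theta)$. So the free indices with $\eta_l^+\notin U$ have total weight at least $c_2$. Each has $w\ge\omega/\Gamma^2$ and $\|\bar Az\|\ge\kappa\Gamma/2$. Hence $\Sigma^2\ge c_2\kappa^2\omega/4\to\infty$.

Next, the identity $\bar A(\tilde G-\bar G)W=\bar AF-W$ can be written as
$$\frac1{2\Sigma}\sum_l\sigma_l\big(y_l^+\,z(\eta_l^+)^*W-y_l^-\,z(\eta_l^-)^*W\big)=X-\frac W\Sigma,\qquad X=\frac{\bar AF}\Sigma .$$
The matrix $X$ does not depend on the free signs. Define
$$X_l=\frac1{2\Sigma}\big(y_l^+\Phi(\eta_l^+)-y_l^-\Phi(\eta_l^-)\big),\qquad\text{so that}\qquad\frac{\kappa_1^2}4\le\sum_l\|X_l\|_F^2\le M^2 .$$

We now replace $z^*W$ by $\Phi$ in the identity. By (14) and Cauchy's estimates, on good samples the $i$-th Taylor coefficient of $z^*W-\Phi$ has norm at most $\delta'(2T')^{-i}$, where $\delta'\to0$. So the replacement costs at most $\delta'\,\Xi$, where
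$$\Xi=\frac1{2\Sigma}\sum_{i\ge0}(2T')^{-i}\Big\|\sum_l\sigma_l\big(y_l^+(\eta_l^+)^i-y_l^-(\eta_l^-)^i\big)\Big\| .$$
Taking second moments in each term shows that $\mathbb E_\sigma\Xi\le\sqrt2$. We conclude that, outside a fraction $o(1)$ of the subcube, every good sign vector satisfies
$$\Big\|\sum_l\sigma_lX_l-X\Big\|_F=o(1).\tag{15}$$

**Step 5: anti-concentration.** Let $\pi_j$ be the limit superior of the largest density of good sign vectors in a subcube with at most $j$ fixed signs. Let $\pi_\infty=\sup_j\pi_j$, which is at least $\rho/2$.

Choose $j$ with $\pi_j>\pi_\infty/2$, and a sequence of subcubes whose densities tend to $\pi_j$. Order the free indices by decreasing $\|X_l\|_F$. By a diagonal argument we may assume that each $\|X_l\|_F$ converges, and that the sum of their squares does too. There are two cases.

*Case 1: $\sum_{l>m}\|X_l\|_F^2\to0$ for some $m$.* Then $\|X_1\|_F$ is bounded below. Fixing the first $m$ signs gives $2^m$ smaller subcubes. On each of them, $\sum_l\sigma_lX_l$ equals a constant up to $o(1)$ in probability. Two subcubes that differ only in $\sigma_1$ have constants at distance $2\|X_1\|_F$. By (15), one of the two has good density $o(1)$. Hence $\pi_j\le\pi_{j+m}/2\le\pi_\infty/2$, a contradiction.

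*Case 2: there is no such $m$.* For every $m$ we can then find $m$ disjoint blocks of indices, each with $\sum\|X_l\|_F^2\ge c_m$ for a constant $c_m>0$. If infinitely many of the limits $\lim\|X_l\|_F$ are positive, take singletons. Otherwise, split a tail whose terms tend uniformly to zero but whose sum of squares does not.

A signed sum in a Hilbert space satisfies $\mathbb E\|\cdot\|^4\le3(\mathbb E\|\cdot\|^2)^2$. By the Paley–Zygmund inequality, each block sum independently has norm at least $\sqrt{c_m/2}$ with probability at least $1/12$.

Multiply each block by a further independent sign, which does not change the distribution, and apply Fact C to these signs. The probability of (15) is then at most $C/\sqrt m+o(1)$. Since $m$ is arbitrary, $\pi_j=0$, again a contradiction. ∎

### A.3 Deducing the Theorems

Let $V$ be the $n\times2$ matrix with rows $n^{-1/2}(1,x_j)$, and put $F=GV$ and $a_\phi=(\cos\phi,\sin\phi)^{\mathsf T}$. The target $f_\phi^\star$ has $f=Fa_\phi$.

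As $n\to\infty$, $V^*GV$ converges to the Gram matrix in $L_2(\mu)$ of the Fourier transforms of $1$ and $x$ on $[-\frac12,\frac12]$. These transforms are linearly independent entire functions, so the limit is positive definite. Since $\|V\|\le1$, it follows that $F^*F\succeq c_0I$ for large $n$.

Suppose that either theorem fails for some $M$ and $\rho$. By (2) and (4), there is a sequence of instances, satisfying its hypotheses with $c\to0$, such that
$$\Pr\big(\|Wa_\phi\|^2\le2M\big)>\rho\quad\text{for every }\phi.\tag{16}$$
In both cases $n_\lambda\to\infty$. We check the hypotheses of Lemma 15.

*For Theorem 4,* $D^2\le sD=o(n_\lambda)$. So eventually $\Gamma\ge n_\lambda^{1/4}$, and $\Gamma^2/s\to\infty$. For every $t>0$,
$$\mu\{w<1/(ts)\}=\mu\{q>tp\}\le1/t .$$
Hence $\Gamma^2w\to\infty$ in $\mu$-measure.

*For Theorem 5,* $\Gamma/\log n_\lambda\to\infty$ by hypothesis. Here $w=s_\lambda/(s\ell)$, so $\Gamma^2w\ge n_\lambda/(s\ell)$. Fix $T$ and let $G_T=\int_{-T}^Tzz^*d\mu$. By (11), all but $O(\log n_\lambda)$ eigenvalues of $G_T$ sum to at most $\varepsilon^2$. Therefore
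$$\int_{-T}^T\ell\,d\mu=\operatorname{Tr}(G_TA)\le\operatorname{Tr}G_T(G_T+\varepsilon I)^{-1}=O(\log n_\lambda).$$
Thus $\ell/\log n_\lambda$ is bounded in $\mu$-measure. Since $s=o(n_\lambda/\log n_\lambda)$, again $\Gamma^2w\to\infty$ in $\mu$-measure.

Lemma 15 now gives $\|W\|\to\infty$ in probability. Let $a_{\phi_W}$ be a top eigenvector of $\operatorname{Re}(W^*W)$. Then
$$\|Wa_\phi\|^2\ge\tfrac12\|W\|^2\cos^2(\phi-\phi_W).$$
So the probability in (16), averaged over a uniform angle $\phi$, tends to zero. This is a contradiction. ∎

## Appendix B: Proof of Proposition 6

For small $c$, the hypotheses force $n_\lambda$ and $n_\lambda/s_\lambda$ to be large. Let $v=z(0)$, so that $f=Gv$. By §A.3, $v^*Gv\ge c$, and in particular $\|K\|\ge\lambda$.

Put $\alpha=Af=Hv$. Then
$$\|\alpha\|\le1,\qquad\|A^{-1/2}\alpha\|\le1,\qquad z(0)^*\alpha\ge v^*Gv/2\ge c .$$
Let $Y=(p/q)\,Az\,z^*\alpha$, evaluated at $\eta\sim q$. Claim 14 and Corollary 11 give a set of $\mu$-measure at least $1/2$ on which $|z^*\alpha|\ge c$ and $\|Az\|\ge c\sqrt{n_\lambda/s_\lambda}$. Hence
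$$\mathbb E\|Y\|^2\ge\Big(\int\|Az\|\,|z^*\alpha|\,d\mu\Big)^2\ge c\,n_\lambda/s_\lambda,\qquad\|\mathbb EY\|=\|H\alpha\|\le1 .$$
Also $\|Az\|\le\sqrt{n_\lambda\ell}$, $|z^*\alpha|\le\sqrt\ell$ and $p\ell/q\le S$. So $\|Y\|\le S\sqrt{n_\lambda}$.

The vector $AE\alpha$ is the average of $s$ independent copies of $Y-\mathbb EY$. Therefore $m:=\mathbb E\|AE\alpha\|^2\ge c\,n_\lambda/(s\,s_\lambda)$. By the lower bound on $s$,
$$\mathbb E\|AE\alpha\|^4\le3m^2+\frac{4S^2n_\lambda}{s^2}\,m\le4m^2 .$$
The Paley–Zygmund inequality gives $\|AE\alpha\|^2\ge m/2$ with probability at least $1/16$.

Since $s_\lambda\le S$, Fact A shows that with probability at least $0.99$, (1) holds with some $\Delta\le1/2$ satisfying $\Delta^2=O(S\log S/s)$. We use the expansion
$$\tilde Af=\alpha-AE\alpha+AE\tilde AE\alpha .$$
Under (1), $\|A^{1/2}EA^{1/2}\|\le\Delta$ and $\tilde A\preceq2A$. So the last term has norm at most $2\sqrt{n_\lambda}\,\Delta^2$, which is at most $\sqrt m/4$ by the lower bound on $s$. The upper bound on $s$ makes $m$ large. Thus with probability at least $1/16-1/100\ge1/20$,
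$$\|\tilde Af\|\ge\sqrt{m/2}-1-\sqrt m/4\ge\sqrt m/4 .$$
By (2), $\mathcal R(\tilde f)\ge\varepsilon^2m/16\ge c/(s\,s_\lambda\,n_\lambda)$. ∎
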